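# A Short Proof of the Basis Refinement Bound for Linear Value Function Approximation in MDPs

Claude

*Autonomous unpublished manuscript*

## Abstract

We give an elementary proof of the approximation theorem of Comanici, Precup and Panangaden for basis refinement in Markov Decision Processes (MDPs). The proof rests on one observation: after $n$ refinements, the reduced model and the true model produce the same first $n$ steps of value iteration. No bisimulation metric, coupling, duality theorem or aggregation bound is needed. The resulting error bound is $\gamma^n\rho/(1-\gamma)$, where $\gamma$ is the discount factor and $\rho$ is the spread of the rewards, and we show that it cannot be improved. It implies the published bound $\gamma^{n+1}\rho/(1-\gamma)^2$ for all $\gamma\ge 1/2$. For $0<\gamma<1/2$ the published bound is false as printed, but it follows from ours once the index of the basis is shifted by one.

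## 1 Introduction

When an MDP is solved inside the span of a few features, the accuracy of the solution depends on how the features were chosen. In *basis refinement* [Comanici et al., 2015], the first features separate states with different rewards, and each later round separates states that disagree on the expected next value of some current feature. The main result of that paper, its Theorem 3.1, says that if every refinement is as large as possible, the error in the optimal value function decays geometrically with the number of rounds. Its proof uses Monge-Kantorovich duality and a coupling construction to relate the bases to a bisimulation metric, and then invokes the aggregation bound of [Ferns et al., 2004].

We prove the result by comparing two runs of value iteration, started from the same constant function. The $k$-th iterate of the true model lies in the span of the $k$-th basis. Projection onto the $n$-th basis therefore has no effect during the first $n$ steps, and the two runs coincide up to that point. Their common $n$-th iterate is close to both optimal value functions.

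The ingredients are classical. That a Bellman backup of a piecewise constant function is piecewise constant on a refined partition underlies structured value iteration [Boutilier et al., 2000] and model minimization [Dean and Givan, 1997, Givan et al., 2003]. Models that agree on selected backups are studied under the name of value equivalence [Grimm et al., 2020, 2021]. In the linear case, the exactness of the first few projected iterates is a standard fact about Krylov methods [Saad, 1992]. The closest earlier statement we know is the finite-horizon part of Theorem 5.2 in [Ferns et al., 2004], discussed in Section 4. Our contribution is the direct argument, together with an example which shows that its constant is optimal and that the published constant needs a correction.

## 2 Background and notation

An MDP has finite sets of states $S$ and actions $A$, rewards $R^a(s)\in\mathbb R$, next-state distributions $P^a(s)$, and a discount factor $\gamma\in[0,1)$. Write $\mathcal F_S$ for the space of real functions on $S$, and $\|\cdot\|$ for the supremum norm. We treat $P^a$ as a stochastic matrix, so that $(P^af)(s)=\mathbb E_{P^a(s)}[f]$. The optimal value function $V^*$ is the fixed point of
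$$Tf=\max_{a\in A}\,(R^a+\gamma P^af),$$
where the maximum is pointwise. This operator is a $\gamma$-contraction, because $\|P^af\|\le\|f\|$ and
$$|\max_a x_a-\max_a y_a|\le\max_a|x_a-y_a|. \tag{1}$$

A ***basis*** is a linearly independent subset $\Gamma$ of $\mathcal F_S$. Let $\Pi_\Gamma$ be the orthogonal projection onto $span(\Gamma)$. As in [Comanici et al., 2015], the reduced model over $\Gamma$ is $(\Pi_\Gamma R^a,\Pi_\Gamma P^a)_{a\in A}$, and its optimal value function $V^*_\Gamma$ is the fixed point of
$$T_\Gamma f=\max_{a\in A}\,\Pi_\Gamma(R^a+\gamma P^af).$$

For an equivalence relation $\sim$ on $S$, let $\Delta(\sim)$ be the set of indicator functions of its classes. We call $span(\Delta(\sim))$ a ***partition space***. It consists of all functions that are constant on each class, so it is closed under pointwise maxima. If $span(\Gamma)$ is a partition space, then $\Pi_\Gamma$ averages over each class. In that case $\Pi_\Gamma P^a$ is stochastic, and $T_\Gamma$ is a $\gamma$-contraction for the same reason as $T$.

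We will use the usual error estimate for a $\gamma$-contraction $Z$ with fixed point $v$:
$$\|v-Z^nf\|\le\gamma^n\|v-f\|\le\frac{\gamma^n}{1-\gamma}\,\|Zf-f\|. \tag{2}$$
The second inequality is a rearrangement of $\|v-f\|\le\gamma\|v-f\|+\|Zf-f\|$.

## 3 Basis refinement

The following two notions are due to [Comanici et al., 2015].

**Definition 3.1.** States $s,s'$ are **consistent** for a basis $\Gamma$, written $s\sim_\Gamma s'$, when each of the functions $f$ and $P^af$, for $f\in\Gamma$ and $a\in A$, takes the same value at $s$ and at $s'$.

By linearity, the same equalities then hold for every $f\in span(\Gamma)$.

**Definition 3.2.** A basis $\Gamma'$ **refines** $\Gamma$, written $\Gamma\ltimes\Gamma'$, when $span(\Gamma)\subseteq span(\Gamma')$ and the pairs $s\sim_\Gamma s'$ are exactly those on which every $g\in\Gamma'$ satisfies $g(s)=g(s')$.

### 3.1 Value function approximation results

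Write $s\sim_0 s'$ when $R^a(s)=R^a(s')$ for all $a$, and set
$$\rho=\max_{s,s',a}|R^a(s)-R^a(s')|.$$
The hypotheses of the next theorem are exactly those of Theorem 3.1 in [Comanici et al., 2015].

**Theorem 3.1.** *Let $\Gamma_1,\Gamma_2,\dots$ be bases with $\Gamma_1=\Delta(\sim_0)$, and with $\Gamma_k\ltimes\Gamma_{k+1}$ and $|\Gamma_{k+1}|=|S/{\sim_{\Gamma_k}}|$ for all $k\ge1$. Then for every $n\ge 1$,*
$$\|V^*_{\Gamma_n}-V^*\|\le\frac{\gamma^n\rho}{1-\gamma}.$$

*Proof.* Let $F_k=span(\Gamma_k)$ and let $F_0$ be the space of constant functions, so that $F_0\subseteq F_1\subseteq F_2\subseteq\cdots$. For $k\ge1$, refinement gives $F_{k+1}\subseteq span(\Delta(\sim_{\Gamma_k}))$, and these two spaces have the same dimension, so they are equal. Thus every $F_k$ is a partition space. Moreover,
$$f\in F_k\ \Longrightarrow\ R^a+\gamma P^af\in F_{k+1}\quad\text{for all } a\in A. \tag{3}$$
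Indeed, $R^a\in F_1$, while $P^af$ is constant if $k=0$ and is constant on the classes of $\sim_{\Gamma_k}$ if $k\ge1$.

If $k<n$, the functions on the right of (3) lie in $F_n$, so $\Pi_{\Gamma_n}$ fixes them. Maximizing over $a$ gives $T_{\Gamma_n}f=Tf\in F_{k+1}$ for every $f\in F_k$. By induction, every constant function $c$ satisfies
$$T_{\Gamma_n}^k\,c=T^kc\in F_k\qquad(0\le k\le n). \tag{4}$$

By (1), the values of $\max_aR^a$ lie in an interval of length $\rho$. Choose $c$ so that $(1-\gamma)c$ is its midpoint. Then
$$T_{\Gamma_n}c-c=Tc-c=\max_aR^a-(1-\gamma)c$$
has norm at most $\rho/2$. By (2), each of $V^*_{\Gamma_n}$ and $V^*$ is within $\gamma^n\rho/(2(1-\gamma))$ of the single function $T^n_{\Gamma_n}c=T^nc$. The triangle inequality finishes the proof. □

The conclusion printed in [Comanici et al., 2015] is
$$\|V^*_{\Gamma_n}-V^*\|\le\frac{\gamma^{n+1}\rho}{(1-\gamma)^2}. \tag{5}$$
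The proof given there averages over the classes of $\sim_{\Gamma_n}$, whose indicators span $F_{n+1}$ rather than $F_n$. One could therefore also read (5) as a claim about the reduced model over $\Delta(\sim_{\Gamma_n})$. We cover both readings.

**Corollary 3.1.** *Under the hypotheses of Theorem 3.1:*

*(a) inequality (5) holds as printed whenever $\gamma\ge1/2$;*

*(b) inequality (5) holds for every $\gamma\in[0,1)$ if $V^*_{\Gamma_n}$ is replaced by $V^*_{\Delta(\sim_{\Gamma_n})}=V^*_{\Gamma_{n+1}}$.*

*Proof.* The right side of (5) is the bound of Theorem 3.1 multiplied by $\gamma/(1-\gamma)$, which is at least $1$ when $\gamma\ge1/2$. This gives (a). For (b), apply the theorem at $n+1$ and use $1/(1-\gamma)\le1/(1-\gamma)^2$. □

### 3.2 Examples showing that the bound is sharp

The restriction in part (a) comes from the statement itself, as a deterministic chain shows.

**Proposition 3.1.** *Let $\gamma\in(0,1)$ and $n,m\ge1$. There are an MDP with one action and $\rho=1$, and bases satisfying the hypotheses of Theorem 3.1, such that*
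$$\|V^*_{\Gamma_n}-V^*\|\ge\frac{\gamma^n}{1-\gamma}\left(1-\frac1{1+m(1-\gamma)}\right).$$
*Consequently, the constant in Theorem 3.1 is optimal for every $n$ and $\gamma$, and (5) as printed has a counterexample for every $n$ and every $\gamma\in(0,1/2)$.*

*Proof.* Take states $x_0,\dots,x_n$ and $z_1,\dots,z_m$. The states $x_0,z_1,\dots,z_m$ are absorbing, and $x_j$ moves to $x_{j-1}$ for $j\ge1$. The reward is $1$ at $x_0$ and $0$ elsewhere. Hence $V^*(x_j)=\gamma^j/(1-\gamma)$ and $V^*(z_i)=0$.

The bases $\Gamma_1=\Delta(\sim_0)$ and $\Gamma_{k+1}=\Delta(\sim_{\Gamma_k})$ satisfy the hypotheses. For $1\le k\le n$, the classes of $\Gamma_k$ are the singletons $\{x_0\},\dots,\{x_{k-1}\}$ and the set
$$B_k=\{x_k,\dots,x_n,z_1,\dots,z_m\}.$$
This follows by induction, since $x_k$ is the only state of $B_k$ whose successor lies outside $B_k$.

The projection $\Pi_{\Gamma_n}$ does not change values on singleton classes, and no transition leaves $\{x_0,\dots,x_{n-1}\}$. So $V^*_{\Gamma_n}=V^*$ on this set. On $B_n$, the function $V^*_{\Gamma_n}$ takes a single value $v$, and its fixed point equation reads
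$$v=\frac1{m+1}\left(\frac{\gamma^n}{1-\gamma}+m\gamma v\right),\qquad\text{that is,}\qquad v=\frac{\gamma^n}{1-\gamma}\cdot\frac1{1+m(1-\gamma)}.$$
The error $V^*(x_n)-v$ is the claimed lower bound. As $m\to\infty$ it tends to $\gamma^n/(1-\gamma)$, which exceeds the right side of (5) when $\gamma<1/2$. □

**A three-state counterexample:** Take $n=m=1$ and $\gamma=1/4$. The states $x_1$ and $z_1$ have the same reward, and their values are $1/3$ and $0$. Every function in $span(\Gamma_1)$ therefore has error at least $1/6$, whereas (5) promises $1/9$. So the printed inequality fails however the approximation is chosen within the span.

## 4 Comparison with bisimulation metrics and aggregation bounds

Nothing in this section is needed for the proofs above. The only published proof of the theorem that we know is the original one, so we compare with it and with the other routes that earlier work suggests.

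**The original proof:** The argument of [Comanici et al., 2015] has four components:

1. the Kantorovich metric and its duality theorem;
2. a contraction on pseudometrics, whose iterates $d_k$ converge to a bisimulation metric;
3. an inductive construction of couplings, showing that $d_k$ vanishes on consistent pairs;
4. the aggregation bound of [Ferns et al., 2004].

Our proof uses none of them. It keeps only the dimension count that identifies each $F_k$ as a partition space.

The discrepancy in (5) arises in the passage from their Eq. 2 to their Eq. 4. The two coefficients in the former add up to
$$\frac1{1-\gamma}+\frac{\gamma}{(1-\gamma)^2}=\frac1{(1-\gamma)^2},$$
but the latter retains only $\gamma/(1-\gamma)^2$. With the missing term restored, the argument gives $\gamma^n\rho/(1-\gamma)^2$, which is weaker than Theorem 3.1 by a factor of $1/(1-\gamma)$.

**Other metric bounds:** Theorem 5.2 of [Ferns et al., 2004] also bounds the difference between the $n$-th value iterates of the true and aggregated models, using within-class averages of $d_1,\dots,d_n$. Once these averages are shown to vanish, the agreement of iterates in (4) follows. That route needs the Kantorovich linear program, the two inductions proving their Theorems 5.1 and 5.2, and a third induction for the vanishing. Implication (3) replaces all of this. Later aggregation bounds [Kemertas and Aumentado-Armstrong, 2021, Tao et al., 2025] also go through transport distances.

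**Oscillation bounds:** A metric-free alternative starts from the bound $\epsilon/(1-\gamma)$ of [Tsitsiklis and Van Roy, 1996], extended in [Li and Bertsekas, 2025], where $\epsilon$ is the largest oscillation of $V^*$ within a class. It is stated for aggregation that averages after maximizing, which makes no difference when there is one action. This route needs both that bound and a separate estimate of $\epsilon$. It also loses a factor: on the chain of Proposition 3.1 we have $\epsilon=\gamma^n/(1-\gamma)$, so it yields only $\gamma^n/(1-\gamma)^2$, which exceeds the right side of (5) for every $\gamma\in(0,1)$.

## 5 Discussion

We derived the basis refinement bound from the agreement of two runs of value iteration. The argument proves the published inequality for every discount factor at which it is true (at $\gamma=0$ both bounds are zero), and it gives the optimal constant for all discount factors. The midpoint choice of the starting constant is the familiar device behind span-based error bounds for value iteration [MacQueen, 1966, Puterman, 1994].

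The proof uses only two properties of $\Pi_{\Gamma_n}$: it fixes $F_n$, and it does not increase distances in the supremum norm. The second is the property of averagers exploited in [Gordon, 1995]. Theorem 3.1 therefore holds for arbitrary probability weights within each class, including the choice of one representative state. It also holds, with the same proof, if the reduced operator is taken to be $\Pi_{\Gamma_n}T$. The hypothesis on $|\Gamma_{k+1}|$ is what makes each span a partition space, and we make no claim about smaller refinements.

## References

G. Comanici, D. Precup, and P. Panangaden. Basis Refinement Strategies for Linear Value Function Approximation in MDPs. In *NIPS*, 2015.

N. Ferns, P. Panangaden, and D. Precup. Metrics for Finite Markov Decision Processes. In *UAI*, pages 162–169, 2004.

C. Boutilier, R. Dearden, and M. Goldszmidt. Stochastic Dynamic Programming with Factored Representations. *Artificial Intelligence*, 121:49–107, 2000.

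T. Dean and R. Givan. Model Minimization in Markov Decision Processes. In *AAAI*, 1997.

R. Givan, T. Dean, and M. Greig. Equivalence Notions and Model Minimization in Markov Decision Processes. *Artificial Intelligence*, 147:163–223, 2003.

C. Grimm, A. Barreto, S. Singh, and D. Silver. The Value Equivalence Principle for Model-Based Reinforcement Learning. In *NeurIPS*, 2020.

C. Grimm, A. Barreto, G. Farquhar, D. Silver, and S. Singh. Proper Value Equivalence. In *NeurIPS*, 2021.

Y. Saad. Analysis of Some Krylov Subspace Approximations to the Matrix Exponential Operator. *SIAM Journal on Numerical Analysis*, 29(1):209–228, 1992.

M. Kemertas and T. Aumentado-Armstrong. Towards Robust Bisimulation Metric Learning. In *NeurIPS*, 2021.

Z. Tao, W. Xu, and X. You. A Generalized Bisimulation Metric of State Similarity between Markov Decision Processes: From Theoretical Propositions to Applications. In *NeurIPS*, 2025. arXiv:2509.18714.

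J. N. Tsitsiklis and B. Van Roy. Feature-Based Methods for Large Scale Dynamic Programming. *Machine Learning*, 22:59–94, 1996.

Y. Li and D. Bertsekas. An Error Bound for Aggregation in Approximate Dynamic Programming. arXiv:2507.01324, 2025.

J. MacQueen. A Modified Dynamic Programming Method for Markovian Decision Problems. *Journal of Mathematical Analysis and Applications*, 14:38–43, 1966.

M. L. Puterman. *Markov Decision Processes: Discrete Stochastic Dynamic Programming*. Wiley, 1994.

G. J. Gordon. Stable Function Approximation in Dynamic Programming. In *ICML*, pages 261–268, 1995.
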